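# Agnostic Interactive Imitation Learning: The Optimal Price of Oracle Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many expert annotations an interactive imitation learner needs when the expert may lie outside its class of $B$ policies, and the class is accessible only through a classification oracle. With $A$ actions and samples from a distribution that covers every policy within a factor $1/\sigma$, Li and Zhang (2024) reach average regret $\alpha$ using $\tilde O(\sqrt{A/\sigma}\,\ln B/\alpha^2)$ annotations. We give an algorithm, AdaMFTPL, that uses $O(\ln B/(\sqrt\sigma\,\alpha^2))$ annotations, with no dependence on $A$, no hidden logarithms, and no knowledge of $\sigma$. It needs only second-moment coverage, and it retains a guarantee when no covering distribution is supplied. We then prove a matching lower bound. When $1/\sigma$ is at most polynomial in $\ln B$, the rate is optimal up to a constant factor, even for improper learners that make superpolynomially many oracle calls.

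## 1 Introduction

Imitation learning (IL) trains a sequential decision maker from an expert's actions. A policy fitted only to the expert's trajectories can drift into states where it has no training data. Interactive IL addresses this by asking the expert to annotate the states that the learner itself visits. Ross et al. (2011) reduced this problem to online learning, and their reduction remains valid in the *agnostic* setting, where no policy in the class equals the expert.

If computation is free, exponential weights attains average regret $\alpha$ with $O(\ln B/\alpha^2)$ annotations. Large classes cannot be enumerated, so one seeks algorithms that use only an offline classification oracle. For general classes, the best guarantee we know of is that of MFTPL-P (Li and Zhang, 2024). Suppose the learner can sample a distribution $d_0$ such that the state distribution of every mixed policy is at most $d_0/\sigma$. After a large enough number $N$ of rounds with $K$ annotations each, with probability $1-\delta$, MFTPL-P has regret

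$$
\tilde O\left(\sqrt N\Big(\frac{A(\ln B)^2}{\sigma K^2}\Big)^{1/4}+\sqrt N\Big(\frac{A\ln B}{\sigma}\Big)^{1/4}+\sqrt{N\ln\tfrac1\delta}\right). \tag{1}
$$

It therefore uses about $\sqrt{A/\sigma}$ times as many annotations as exponential weights. This raises the question: *how much of this overhead is the true price of oracle efficiency?*

We make two contributions.

- **An improved algorithm (Theorem 2).** We replace $\sqrt{A/\sigma}$ by $\min\{\sqrt{C_2},\,C_{\rm cov}\ln(eN)\}$ and remove all other logarithmic overhead. Here $C_2\le1/\sigma$ is a second-moment coverage coefficient of $d_0$, and $C_{\rm cov}\le1/\sigma$ does not involve $d_0$ at all. The algorithm knows neither quantity.
- **A matching lower bound (Theorem 4).** The remaining factor $\sigma^{-1/2}$ is necessary for every oracle-efficient learner. Its exponent cannot be lowered even at the cost of an arbitrary polynomial in $\ln B$.

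## 2 Related Work

**Imitation learning with an interactive expert.** Li and Zhang (2022) introduced the use of mixed policies and ensembles for oracle-efficient online IL, under a small-separator assumption. Li and Zhang (2024) replaced that assumption by a covering distribution. We keep their ensemble template. Forward training (Ross and Bagnell, 2010) needs no coverage, but it trains a separate classifier for each time step. Foster et al. (2024) and Viano et al. (2026) study the value of interaction under realizability of policies or values.

**Smoothed online learning.** For binary classes of VC dimension $d$, Haghtalab et al. (2022) obtain regret $\tilde O(\sqrt{dN}\sigma^{-1/4})$ using Poisson perturbations; see also Block et al. (2022). For an unknown base measure, Blanchard (2025) obtains $\tilde O(\sqrt{dN/\sigma})$ inefficiently. Voitovych et al. (2026) obtain $\tilde O(d\sqrt{N/\sigma})$ efficiently by perturbing previously seen contexts, as Buzaglo and Hazan (2026) do for i.i.d. contexts.

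Without a covering distribution, our bound at $K=1$ is $\tilde O(\sqrt{N\ln B/\sigma})$. It has square-root dependence on the class complexity and allows any number of actions. It is stated for finite classes and uses unlabeled rollouts, which IL provides and the model of Voitovych et al. does not.

**Oracle lower bounds.** Hazan and Koren (2016) and Attias et al. (2025) prove lower bounds without smoothness. Under smoothness, the algorithm-independent bound of Haghtalab et al. (2022) applies to running time $o(\sqrt{d/\sigma})$, and their other bounds concern particular algorithms. These results leave room for an algorithm with $\mathrm{poly}(1/\sigma)$ running time and little statistical overhead. Theorem 4 excludes such an algorithm in IL.

**Techniques.** Our analysis uses the following earlier ideas:

- the potential view of perturbed leaders (Kalai and Vempala, 2005; Abernethy et al., 2014);
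- tuning by cumulative gaps, as in AdaHedge (de Rooij et al., 2014);
- the coverability summation of Xie et al. (2023);
- the information bound on selection bias of Russo and Zou (2016).

Lemmas 5 and 6 are Poisson relatives of Gaussian arguments in Buzaglo and Hazan (2026) and Voitovych et al. (2026). The lower bound shares the chain structure of Hazan and Koren (2016). It analyzes random sign vectors by exponential tilting, as in Dyer et al. (1992).

## 3 Preliminaries

**MDPs and policies.** We consider a layered episodic Markov decision process (MDP) with a finite state space $\mathcal S$, an action set $\mathcal A$ of size $A$, and horizon $H$. A policy $\pi$ has expected cost $J(\pi)$ and state distribution $d_\pi(s)=\frac1H\sum_t\Pr^\pi(s_t=s)$. One rollout yields one sample from $d_\pi$.

The expert $\pi^{\exp}:\mathcal S\to\mathcal A$ is arbitrary. The class $\mathcal B$ contains $B\ge2$ deterministic policies. The mixed class $\Pi_{\mathcal B}$ consists of the policies $\pi(a\mid s)=\sum_h w_h I(h(s)=a)$, where $w$ is a distribution on $\mathcal B$.

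**Reduction to online learning.** In round $n$, the learner chooses $\pi_n\in\Pi_{\mathcal B}$ and obtains annotations on at most $K$ independent states from $d_{\pi_n}$. Define

$$
F_n(\pi)=\Pr_{s\sim d_{\pi_n},\,a\sim\pi(\cdot\mid s)}\big(a\ne\pi^{\exp}(s)\big),\qquad
\mathrm{Reg}(N)=\sum_{n=1}^NF_n(\pi_n)-\min_{h\in\mathcal B}\sum_{n=1}^NF_n(h).
$$

The problem is *$\mu$-recoverable* if the expert's value functions satisfy $Q_{\pi^{\exp}}(s,a)-V_{\pi^{\exp}}(s)\le\mu I(a\neq\pi^{\exp}(s))$ for all $s,a$.

**Theorem 1 (Ross et al., 2011; in the form of Li and Zhang, 2024).** *Let $\hat\pi$ draw $n$ uniformly from $[N]$ and follow $\pi_n$ for the whole episode. Under $\mu$-recoverability,*

$$
J(\hat\pi)-J(\pi^{\exp})\le\mu H\Big(\min_{h\in\mathcal B}\frac1N\sum_nF_n(h)+\frac{\mathrm{Reg}(N)}N\Big).
$$

The term $\mathrm{EstGap}=\mu H\,\mathrm{Reg}(N)/N$ is called the estimation gap.

**Coverage.** For a state distribution $d_0$, let

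$$
C_2=\sup_{\pi\in\Pi_{\mathcal B}}\sum_s\frac{d_\pi(s)^2}{d_0(s)}\in[1,\infty],\qquad
\bar d(s)=\sup_{\pi\in\Pi_{\mathcal B}}d_\pi(s),\qquad C_{\rm cov}=\sum_s\bar d(s)\ge 1,
$$

with $0/0=0$. Li and Zhang (2024) assume $d_\pi\le d_0/\sigma$ for all $\pi\in\Pi_{\mathcal B}$. This implies $C_2\le1/\sigma$ and $C_{\rm cov}\le1/\sigma$.

## 4 Oracle-efficient Imitation Learning: An Adaptive Algorithm and Its Analysis

**Assumption 1 (Offline learning oracle).** Given a multiset $D$ of state-action pairs, the oracle returns a minimizer of $\sum_{(s,a)\in D}I(h(s)\ne a)$ over $h\in\mathcal B$. Ties are broken by an arbitrary fixed function of $D$.

The learner also samples from a distribution $d_0$, about which we assume nothing. If none is supplied, it uses the initial state distribution.

**Challenges in improving existing approaches.** The analysis behind (1) couples each annotated example with a uniformly labeled perturbation example. This needs a pointwise density bound, introduces the factor $A$, and requires $\sigma$ for tuning. We instead perturb all actions of a sampled state at once and control the leader's sensitivity in $L_2$. The noise level is set by a quantity that the learner measures.

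**Perturbations.** A *mark* is a pair $(s,\xi)$ with $\xi\in\{\pm1\}^{\mathcal A}$. It gives $h$ the score $\xi_{h(s)}$. An example $(s,a)$ gives $h$ the score $I(h(s)=a)$. For a multiset $W$ of marks and examples, $W(h)$ denotes the total score, and $+$ denotes multiset union.

To maximize $W(h)$, replace each mark by two copies of $(s,a)$ for every $a$ with $\xi_a=1$, and call the oracle. This shifts all scores by the same amount. Denote the answer by $\hat h(W)$.

For a finite measure $\nu$ on $\mathcal S$, write $Q\sim\mathsf P(\nu)$ if the multiplicities of the marks $(s,\xi)$ are independent $\mathrm{Poi}(2^{-A}\nu(s))$ variables. When $\nu=\sum_i c_ip_i$ for distributions $p_i$, one samples $Q$ by drawing $\mathrm{Poi}(c_i)$ states from each $p_i$ and attaching independent uniform signs.

> **Algorithm 1: AdaMFTPL (Adaptive Mixed Follow the Perturbed Leader)**
>
> **Input:** distribution $d_0$, batch size $K$, switch $\tau\in\{0,1\}$.
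>
> Set $b=2\ln B$, $\;m=\min\{K,\lfloor\sqrt b\rfloor\}$, $\;W_1=\emptyset$, $\;\Delta_0=0$.
>
> **For** $n=1,\dots,N$:
>
> 1. Set $\lambda_n=\Delta_{n-1}^2/b$ and $\nu_n=\lambda_nd_0+\tau m\sum_{i<n}d_{\pi_i}$.
> 2. Draw $E_n=\lceil nm/b\rceil$ independent sets $Q_{n,e}\sim\mathsf P(\nu_n)$. Let $\pi_n\in\Pi_{\mathcal B}$ be the uniform mixture of the policies $\hat h(W_n+Q_{n,e})$.
> 3. Draw $m$ independent states from $d_{\pi_n}$ and query the expert on them, obtaining $D_n$.
> 4. Draw fresh $Q\sim\mathsf P(\nu_n)$ and $Q'\sim\mathsf P(\tau m d_{\pi_n})$. With $V=W_n+Q+D_n+Q'$, set $g_n=V(\hat h(V))-V(\hat h(W_n+Q))$.
> 5. Set $\Delta_n=\Delta_{n-1}+g_n$ and $W_{n+1}=W_n+D_n$.
>
> **Return** the policy $\hat\pi$ of Theorem 1.

With $\tau=0$, the algorithm has exactly the access that MFTPL-P has. With $\tau=1$, it also makes unlabeled rollouts of its earlier policies.

**Theorem 2.** *Let $\Gamma=\sqrt{C_2}$ if $\tau=0$, and $\Gamma=\min\{\sqrt{C_2},\,C_{\rm cov}\ln(eN)\}$ if $\tau=1$. For all $N,K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, AdaMFTPL satisfies*

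$$
\mathrm{Reg}(N)\le O\left(\sqrt{\frac{N\Gamma\ln B}{K}}+\sqrt{N\Gamma}\,(\ln B)^{1/4}+\sqrt{N\ln\tfrac2\delta}\right),
$$

*where the constant is universal. It makes at most $N^2m/b+3N$ oracle calls, each on a dataset of expected size $O(A(N^2+Nm))$.*

The proof is in Appendix A. Under the assumption of Li and Zhang (2024), $\Gamma\le\sigma^{-1/2}$. Theorem 2 then gives (1) for every $N$, with $A$ deleted and $\tilde O$ replaced by $O$. Taking $K=\lfloor\sqrt b\rfloor$ and $N$ of order $\Gamma\sqrt b/\alpha^2$ yields the following.

**Corollary 3.** *Fix $\delta$ and let $\alpha=\epsilon/(\mu H)\le1$. With probability at least $1-\delta$, AdaMFTPL achieves $\mathrm{EstGap}\le\epsilon$ with the resources in Table 1.*

**Table 1.** Resources sufficient for $\mathrm{EstGap}\le\epsilon$.

| Algorithm | Annotations | Oracle calls | Remarks |
|---|---|---|---|
| MFTPL-P (Li and Zhang, 2024) | $\tilde O\big(\sqrt{A/\sigma}\,\ln B/\alpha^2\big)$ | $\tilde O\big(A^2\ln^2B/(\sigma\alpha^4)\big)$ | samples $d_0$, knows $\sigma$ |
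| AdaMFTPL | $O\big(\sqrt{C_2}\,\ln B/\alpha^2\big)$ | $O\big(C_2\sqrt{\ln B}/\alpha^4\big)$ | samples $d_0$ |
| AdaMFTPL, $\tau=1$ | $\tilde O\big(C_{\rm cov}\ln B/\alpha^2\big)$ | $\tilde O\big(C_{\rm cov}^2\sqrt{\ln B}/\alpha^4\big)$ | no covering distribution |

## 5 A Matching Lower Bound for Oracle-efficient Learners

We allow the learner much more than Algorithm 1 uses. It knows $\mathcal S$ and $d_0$. It may run episodes from the initial distribution with arbitrary actions, and it may query the expert at any state at any time during training. It may call the oracle on datasets of any size and read the full table of each returned policy. All other computation is free.

Its output $\hat\pi$ may be any randomized, history-dependent policy. We measure it by

$$
\mathrm{Gap}(\hat\pi)=\max_{h\in\mathcal B}\ \mathbb E^{\hat\pi}\,\frac1H\sum_{t=1}^H\Big[I\big(a_t\ne\pi^{\exp}(s_t)\big)-I\big(h(s_t)\ne\pi^{\exp}(s_t)\big)\Big].
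$$

For the policy of Theorem 1, this equals $\mathrm{Reg}(N)/N$.

**Theorem 4.** *For every integer $k\ge1$ there is $c_k>0$ with the following property. Let $0<\sigma\le c_k$, $\,0<\alpha\le1/8$, and $\ln B\ge\sigma^{-1/k}/c_k$. There is a distribution over instances (MDP, expert, class, oracle) on a common state space such that:*

1. *Every instance is $1$-recoverable and has $A=2$, $|\mathcal B|\le B$, $H\le(\ln B)^2/\sqrt\sigma$, and $\ln|\mathcal S|=O(\ln(B/\alpha))$.*
2. *Every policy satisfies $d_\pi\le d_0/\sigma$ for the uniform $d_0$, and $C_{\rm cov}\le\sigma^{-1/2}$.*
3. *Every learner that uses at most $T=\exp(c_k\sigma^{1/(2k)}\ln B)$ oracle calls and environment steps, and at most*
$$
c_k\,\frac{\ln B}{\sqrt\sigma\,\alpha^2}
$$
*annotations, has $\mathbb E\,\mathrm{Gap}(\hat\pi)>\alpha$.*

The proof is in Appendix B. Since $T\ge\exp(\sqrt{c_k\ln B})$, the budget is superpolynomial in $\ln B$, $1/\sigma$ and $H$.

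Integrating the tail in Theorem 2 gives $\mathbb E\,\mathrm{Gap}\le\alpha$ with $O(\ln B/(\sqrt\sigma\alpha^2))$ annotations. The two theorems thus match up to a factor depending only on $k$. By item 2, the $C_{\rm cov}$ row of Table 1 is also tight up to a logarithm.

Taking $k$ large and $\ln B$ close to $\sigma^{-1/k}/c_k$ excludes every annotation bound of the form $\mathrm{poly}(\ln B,1/\alpha)\,\sigma^{-1/2+\eta}$ with $\eta>0$ for polynomial-time learners.

**Idea of the construction.** The MDP consists of about $\sigma^{-1/2}$ stages, each locked by a key of about $\ln B$ bits. One policy in the class knows all the keys. The difficulty is to hide that policy from a learner who can query the oracle on the entire domain. We pad the policies with random lists of decoys, and policies that know more keys receive slightly shorter lists. With high probability, the longer lists win any query that the learner can form, so the keys must be learned one at a time. Nesting this construction $k$ times keeps $\ln B$ small.

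## 6 Conclusion

We have determined the worst-case annotation cost of oracle-efficient agnostic IL under a covering distribution, when $1/\sigma$ is at most polynomial in $\ln B$. It is of order $\ln B/(\sqrt\sigma\alpha^2)$, and it can be attained without knowing $\sigma$.

The lower bound uses a long horizon and one particular valid tie-breaking rule. It does not address short horizons or the second term of Theorem 2 for large batches. Like earlier work in this framework, our upper bound controls the estimation gap and leaves the approximation term of Theorem 1 as it is.

## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- I. Attias, S. Hanneke, A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.
- M. Blanchard. Agnostic smoothed online learning. STOC, 2025.
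- A. Block, Y. Dagan, N. Golowich, A. Rakhlin. Smoothed online learning is as easy as statistical learning. COLT, 2022.
- G. Buzaglo, E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
- S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.
- M. Dyer, Z. Füredi, C. McDiarmid. Volumes spanned by random points in the hypercube. Random Structures & Algorithms, 1992.
- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.
- N. Haghtalab, Y. Han, A. Shetty, K. Yang. Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549, 2022.
- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
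- Y. Li, C. Zhang. On efficient online imitation learning via classification. NeurIPS, 2022.
- Y. Li, C. Zhang. Agnostic interactive imitation learning: New theory and practical algorithms. ICML, 2024. arXiv:2312.16860.
- S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.
- S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.
- S. Voitovych, A. Block, A. Rakhlin, A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

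---

# Supplementary Materials

## A Proofs for Section 4

### A.1 Notations and auxiliary facts

Write $y=\pi^{\exp}$, and let $\mathbb E_\xi$ average over uniform signs. Define

$$
f(W)=\max_{h\in\mathcal B}W(h),\qquad
\Phi_\nu(W)=\mathbb E_{Q\sim\mathsf P(\nu)}f(W+Q),\qquad
j_{\nu,W}(s)=\mathbb E_\xi\Phi_\nu\big(W+(s,\xi)\big)-\Phi_\nu(W).
$$

Both $f$ and $\Phi_\nu$ are convex functions of the score vector of $W$. A mark with uniform signs has mean-zero scores in $[-1,1]$. Hence $\Phi_\nu\ge f$ and $0\le j_{\nu,W}\le1$.

For $X\sim\mathrm{Poi}(\lambda)$ we have $\mathbb E[XG(X)]=\lambda\,\mathbb EG(X+1)$ and $\frac{d}{d\lambda}\mathbb EG(X)=\mathbb E[G(X+1)-G(X)]$. Applying these to each multiplicity gives Mecke's identity and a derivative formula:

$$
\mathbb E\sum_{\zeta\in Q}G(\zeta,Q)=\sum_s\nu(s)\,\mathbb E_{\xi,Q}\,G\big((s,\xi),Q+(s,\xi)\big), \tag{2}
$$

$$
\frac{\partial\Phi_\nu(W)}{\partial\nu(s)}=j_{\nu,W}(s). \tag{3}
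$$

We also use Massart's lemma: the expected maximum of $B$ centered subgaussian variables with variance proxy $v$ is at most $\sqrt{2v\ln B}=\sqrt{bv}$.

The proof has three stages. Stage 1 bounds two sensitivities in $L_2(\nu)$. Stage 2 bounds the cost of one round. Stage 3 sums over rounds.

### A.2 Proof for Stage 1

**Lemma 5.** *For all $\nu$ and $W$, $\ \sum_s\nu(s)j_{\nu,W}(s)^2\le b$.*

*Proof.* Write $j=j_{\nu,W}$ and $v=\sum_s\nu(s)j(s)^2$. For every mark $\zeta$,

$$
f(W+Q+\zeta)-f(W+Q)\le\zeta\big(\hat h(W+Q+\zeta)\big).
$$

Use this to bound one factor of $j(s)$ in $v$, and then apply (2):

$$
v\le\mathbb E\sum_{(s,\xi)\in Q}j(s)\,\xi_{\hat h(W+Q)(s)}\le\mathbb E\max_h\sum_{(s,\xi)\in Q}j(s)\,\xi_{h(s)}.
$$

Given the states of the marks, the last sum is a Rademacher sum for each $h$, with variance proxy $\sum_{(s,\xi)\in Q}j(s)^2$. This proxy has mean $v$. Massart's lemma and Jensen's inequality give $v\le\sqrt{bv}$. ∎

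**Lemma 6.** *Let $\phi:\mathcal B\to[0,1]$ and $\Psi(W)=\mathbb E_{Q\sim\mathsf P(\nu)}\phi(\hat h(W+Q))$. For every $W$, the function $u(s)=\mathbb E_\xi|\Psi(W+(s,\xi))-\Psi(W)|$ takes values in $[0,1]$ and satisfies $\sum_s\nu(s)u(s)^2\le1/4$.*

*Proof.* Put $G(\zeta)=\Psi(W+\zeta)-\Psi(W)$ and $v=\sum_s\nu(s)\mathbb E_\xi G(s,\xi)^2$. By (2),

$$
v=\mathrm{Cov}\Big(\phi(\hat h(W+Q)),\ \sum_{\zeta\in Q}G(\zeta)\Big).
$$

The first variable has variance at most $1/4$, and the second has variance $v$. Thus $v\le\sqrt v/2$. Finally, $u(s)^2\le\mathbb E_\xi G(s,\xi)^2$. ∎

For a distribution $d$, define

$$
\omega(d,\nu)=\sup\Big\{\sum_sd(s)u(s):\ u\in[0,1]^{\mathcal S},\ \sum_s\nu(s)u(s)^2\le1\Big\}.
$$

Since $b\ge1$, Lemma 5 implies

$$
\sum_sd(s)\,j_{\nu',W}(s)\le\sqrt b\,\omega(d,\nu)\qquad\text{for all }W\text{ and all }\nu'\ge\nu. \tag{4}
$$

### A.3 Proof for Stage 2

Let $\mathcal F_n$ be the history before round $n$, and let $\mathcal F_n^+$ also include the ensemble of round $n$. Write

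$$
d_n=d_{\pi_n},\qquad \phi_n=1-F_n,\qquad \nu_n'=\nu_n+\tau md_n,\qquad \omega_n=\omega(d_n,\nu_n).
$$

Let $\Psi_n$ be the function of Lemma 6 for $\phi_n$ and $\nu_n$. Let $\mathbb E_D$ average over a fresh batch of $m$ annotated states from $d_n$.

In step 4, $Q'$ has mean-zero scores, and both $D_n$ and $Q'$ are independent of $Q$ given $\mathcal F_n^+$. Therefore

$$
\bar g_n:=\mathbb E[g_n\mid\mathcal F_n^+]=\mathbb E_D\Phi_{\nu_n'}(W_n+D)-\Phi_{\nu_n}(W_n)-m\Psi_n(W_n). \tag{5}
$$

Optimality of the two oracle answers in step 4 also gives

$$
0\le g_n\le m+2|Q'|. \tag{6}
$$

**Lemma 7.** *$\bar g_n\le4m\sqrt b\,\omega_n$.*

*Proof.* We drop the index $n$. By (3) and (4), replacing $\nu'$ by $\nu$ in (5) costs at most $m\sqrt b\,\omega$.

Replace each example $(s,y(s))$ of $D$ by a mark $(s,\xi)$, with $\xi$ uniform subject to $\xi_{y(s)}=1$. The mean score of this mark is the score of the example. Call the resulting independent marks $\zeta_1,\dots,\zeta_m$, and let $W^i=W+\zeta_1+\dots+\zeta_i$. By convexity,

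$$
\mathbb E_D\Phi_\nu(W+D)\le\mathbb E\,\Phi_\nu(W^m).
$$

Each $\zeta_i$ has density at most $2$ with respect to $d\otimes\mathrm{Unif}$.

For any $W'$ and any mark $\zeta$, the quantity

$$
\Phi_\nu(W'+\zeta)-\Phi_\nu(W')-\mathbb E_Q\,\zeta\big(\hat h(W'+Q)\big)
$$

is nonnegative, and its mean over uniform signs at state $s$ is $j_{\nu,W'}(s)$. Also, $\mathbb E\,\zeta_i(h)=\phi(h)$ for each fixed $h$. The density bound and (4) therefore give

$$
\mathbb E\big[\Phi_\nu(W^i)-\Phi_\nu(W^{i-1})\big]\le\mathbb E\,\Psi(W^{i-1})+2\sqrt b\,\omega .
$$

The density bound and Lemma 6 give $\mathbb E[\Psi(W^i)-\Psi(W^{i-1})]\le2\omega$. Summing over $i$,

$$
\mathbb E\,\Phi_\nu(W^m)-\Phi_\nu(W)\le m\Psi(W)+m(m-1)\omega+2m\sqrt b\,\omega .
$$

The claim follows because $m\le\sqrt b$. ∎

The next lemma accounts for the dependence of $d_n$ on the sampled ensemble. It needs no union bound over states or actions.

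**Lemma 8.** *If $\Gamma<\infty$, then $\mathbb E[\Psi_n(W_n)-\phi_n(\pi_n)\mid\mathcal F_n]\le\sqrt{(\ln\Gamma)/E_n}$.*

*Proof.* There is a fixed distribution $p$ with $\mathrm{KL}(d_\pi\|p)\le2\ln\Gamma$ for all $\pi\in\Pi_{\mathcal B}$. If $\Gamma=\sqrt{C_2}$, take $p=d_0$ and use Jensen's inequality. Otherwise take $p=\bar d/C_{\rm cov}$.

Let

$$
z(s)=\Pr_{Q\sim\mathsf P(\nu_n)}\big(\hat h(W_n+Q)(s)=y(s)\big)-\pi_n(y(s)\mid s).
$$

Then $\Psi_n(W_n)-\phi_n(\pi_n)=\mathbb E_{d_n}z$. Hoeffding's lemma gives $\mathbb E[e^{\eta z(s)}\mid\mathcal F_n]\le e^{\eta^2/(8E_n)}$ for each $s$. The Donsker–Varadhan inequality gives

$$
\eta\,\mathbb E_{d_n}z\le\mathrm{KL}(d_n\|p)+\ln\mathbb E_pe^{\eta z}.
$$

Taking conditional expectations and using Jensen's inequality yields the bound $2\ln\Gamma/\eta+\eta/(8E_n)$. Optimize over $\eta>0$. ∎

### A.4 Proof for Stage 3

**Lemma 9.** *Let $\tau=1$ and $C=C_{\rm cov}\ln(eN)$. Then $\sum_{n\le N}\omega_n\le\sqrt{NC/m}+C$.*

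*Proof.* Put $\chi_n=\sum_sd_n(s)^2/\sum_{i\le n}d_i(s)$. Let $u$ be feasible for $\omega_n$, and let $x=\sum_sd_n(s)u(s)$. By Cauchy–Schwarz and $\nu_n\ge m\sum_{i<n}d_i$,

$$
x^2\le\chi_n\sum_{i\le n}\sum_sd_i(s)u(s)^2\le\chi_n\Big(\frac1m+x\Big).
$$

Hence $\omega_n\le\sqrt{\chi_n/m}+\chi_n$.

Fix $s$ with $\bar d(s)>0$. Let $a_n=d_n(s)/\bar d(s)\in[0,1]$ and $t_n=\sum_{i\le n}a_i$. Then

$$
\sum_n\frac{a_n^2}{t_n}\le\sum_na_n\min\{1,1/t_n\}\le\int_0^N\min\{1,1/t\}\,dt=\ln(eN).
$$

Multiplying by $\bar d(s)$ and summing over $s$ gives $\sum_n\chi_n\le C$. Cauchy–Schwarz completes the proof. ∎

**Proof of Theorem 2.** Put $\iota=\ln(2/\delta)$, $U=\sqrt{Nmb\Gamma}$, and $\rho=m\sqrt{N\iota}$. Since $b/m\le b/K+2\sqrt b$, it suffices to prove

$$
m\,\mathrm{Reg}(N)\le O(U+\rho).
$$

As $\mathrm{Reg}(N)\le N$, we may assume $N\ge\iota$ and $Nm\ge b\Gamma$. In particular, $U\ge b\Gamma\ge m$.

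*Concentration.* Let $Y_n=\Phi_{\nu_n'}(W_{n+1})-\mathbb E_D\Phi_{\nu_n'}(W_n+D)$. With probability at least $1-\delta$, all of the following hold.

- (a) $\max_{n\le N}\big|\sum_{i\le n}(g_i-\bar g_i)\big|\le O(\rho)$.
- (b) $\sum_nY_n\le O(\rho)$.
- (c) $m\sum_n\big(\Psi_n(W_n)-\phi_n(\pi_n)\big)\le2U+O(\rho)$.
- (d) $m\sum_n\phi_n(h)\le W_{N+1}(h)+O(U+\rho)$ for all $h\in\mathcal B$.

For (a), inequality (6) gives $\mathbb E[e^{g_n/m}\mid\mathcal F_n^+]\le\exp(1+m(e^{2/m}-1))\le\exp(e^2)$. So there is a universal $c$ with $\mathbb E[e^{t(g_n-\bar g_n)/m}\mid\mathcal F_n^+]\le e^{ct^2}$ for $|t|\le1/2$. Apply the maximal inequality for nonnegative supermartingales with $t=\pm\frac12\sqrt{\iota/N}$.

The other three claims use the Azuma–Hoeffding inequality. In (b), the $Y_n$ are martingale differences bounded by $m$. In (c), the summands lie in $[-1,1]$, and Lemma 8 bounds the sum of their conditional means by $2\sqrt{Nb\ln\Gamma/m}\le 2U/m$. In (d), apply the inequality to the $Nm$ individual examples and take a union bound over $\mathcal B$.

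*The cumulative gap.* We claim that

$$
\sum_n\bar g_n\le O(U+\rho). \tag{7}
$$

Suppose first that $\Gamma=\sqrt{C_2}$. In a round with $\Delta_{n-1}>U$, Cauchy–Schwarz gives $\omega_n\le\sqrt{C_2/\lambda_n}\le\Gamma\sqrt b/U$. Lemma 7 then gives $\bar g_n\le4U/N$. The remaining rounds form an initial segment $1,\dots,n^*$. By (a) and (6), they contribute at most $\Delta_{n^*-1}+O(\rho)+3m\le O(U+\rho)$.

Otherwise $\tau=1$ and $\Gamma=C_{\rm cov}\ln(eN)$. Lemmas 7 and 9 give $\sum_n\bar g_n\le4U+4b\Gamma\le8U$. This proves (7). By (a), we also have $\Delta_N\le O(U+\rho)$.

*Telescoping.* The measure $\nu_{n+1}$ arises from $\nu_n'$ by raising the coefficient of $d_0$ from $\lambda_n$ to $\lambda_{n+1}$. When this coefficient is $\lambda$, equation (3) and Lemma 5 bound the derivative of the potential by

$$
\mathbb E_{d_0}j\le(\mathbb E_{d_0}j^2)^{1/2}\le\sqrt{b/\lambda}.
$$

The increase is thus at most $2\sqrt b(\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n})=2g_n$. Together with (5), this gives

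$$
\Phi_{\nu_{n+1}}(W_{n+1})-\Phi_{\nu_n}(W_n)\le m\Psi_n(W_n)+\bar g_n+Y_n+2g_n.
$$

Sum over $n$, using $\Phi_{\nu_1}(W_1)=0$, $\Phi\ge f$, (b), (7), and the bound on $\Delta_N$:

$$
f(W_{N+1})\le m\sum_n\Psi_n(W_n)+O(U+\rho).
$$

Now (c) and (d) give $m\,\mathrm{Reg}(N)\le O(U+\rho)$.

*Computation.* Round $n$ makes $E_n+2$ oracle calls. By (6), $\mathbb Eg_n^2\le13m^2$, so $\mathbb E\lambda_n\le13N^2$. Each call therefore involves $O(N^2+Nm)$ marks and examples in expectation, and each mark becomes at most $2A$ examples. ∎

## B Proofs for Section 5

Stage 1 builds a class whose oracle hides its later policies. Stage 2 embeds this class in an MDP. Stage 3 counts annotations. The notation in this appendix is independent of Appendix A.

### B.1 Parameters

Let $\kappa=\lfloor\ln B/(4k)\rfloor$, and let $q$ be the largest integer with $4(5120kq^2)^k\le1/\sigma$. Set

$$
R=5120kq^2,\qquad L=q^k,\qquad M=\kappa R^k,\qquad \gamma=\kappa/q,\qquad H=8L\kappa^2,\qquad\beta=8\alpha .
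$$

Then $q=\Theta_k(\sigma^{-1/(2k)})$. Let $n$ be the annotation budget in Theorem 4. By choosing $c_k$ small enough, we make $\kappa$ as large as we wish and ensure

$$
2\le q\le\frac{\sqrt\kappa}{24},\qquad T\le e^{\gamma/16},\qquad n\le\frac{L\kappa}{16\beta^2}. \tag{8}
$$

In particular, $\gamma\ge24\sqrt\kappa$, while $L$, $M$ and $H$ are polynomial in $\kappa$. Below, $o(1)$ refers to $\kappa\to\infty$ with $k$ fixed, uniformly in the other parameters.

### B.2 Proof for Stage 1: the policy class

Let $\mathcal X=[M]$. Take a complete $q$-ary tree of depth $k$. The children of a node $v$ are $v1,\dots,vq$. Give the root the set $U_\emptyset=\mathcal X$, and traverse the tree depth first. On entering $vj$, do the following.

1. Draw $U_{vj}$ uniformly among the subsets of $U_v\setminus\bigcup_{i<j}U_{vi}$ of size $|U_v|/R$. Put $X_{vj}=U_v\setminus\bigcup_{i\le j}U_{vi}$.
2. Let $u_j=2\kappa-j\gamma\in[\kappa,2\kappa]$. Draw a list $Z_{vj}$ of $\lfloor e^{u_j+\gamma/4}\rfloor$ independent uniform elements of $\{\pm1\}^{X_{vj}}$.
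3. If $vj$ is a leaf, draw a uniform *key* $w_{vj}\in\{\pm1\}^{U_{vj}}$.

For a leaf $\ell$, let $\mathcal C_\ell=\{\pm1\}^{U_\ell}$; note that $|U_\ell|=\kappa$. For an internal node $v$, let

$$
\mathcal C_v=\bigcup_{j=1}^q\ \{w_{v1}\}\times\dots\times\{w_{v(j-1)}\}\times\mathcal C_{vj}\times Z_{vj}, \tag{9}
$$

and let $w_v\in\mathcal C_v$ be the concatenation of $w_{v1},\dots,w_{vq}$ and the first entry of $Z_{vq}$. Put $\mathcal B=\mathcal C_\emptyset$ and $h^\star=w_\emptyset$. The vector $h^\star$ agrees with every key.

We view each $\mathcal C_v$ as a list of deterministic length. At a leaf, we index the cube by coordinatewise multiplication with the key. By induction, given $U_v$, each entry of $\mathcal C_v$ is uniform on $\{\pm1\}^{U_v}$, and so is $w_v$. Also,

$$
\ln|\mathcal C_v|\le\kappa+k(\ln q+2\kappa)\le4k\kappa\le\ln B. \tag{10}
$$

Number the leaves $1,\dots,L$ from left to right and call them *stages*. Following the chosen branches in (9) assigns a stage to each entry of $\mathcal B$. Let $\mathcal B_{\le\ell}$ be the set of entries of stage at most $\ell$. This set is determined by the draws made *before* the key $w_\ell$. Let $\mathcal G_\ell$ denote all draws up to and including $w_\ell$.

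Call $Z_{vj}$ *rich* if it meets every halfspace of $\{\pm1\}^{X_{vj}}$ of uniform measure at least $\frac12e^{-u_j-2\sqrt{u_j}}$. There are $2^{O(M^2)}$ distinct halfspaces, and $2\sqrt{u_j}\le\gamma/8$. A union bound gives

$$
\Pr(\text{some list is not rich})\le2L\cdot2^{O(M^2)}\exp\big(-\tfrac14e^{\gamma/8}\big)=o(1). \tag{11}
$$

We need some elementary estimates. Define

$$
\psi(t)=t\tanh t-\ln\cosh t=\int_0^{|t|}s\,\mathrm{sech}^2s\,ds.
$$

This function increases with $|t|$ to the limit $\ln2$. It satisfies $\psi(t)\ge\frac12t^2\,\mathrm{sech}^2t$, and hence $\psi(t)\ge\frac15\min\{1,t^2\}$.

For $p\ge1$, let $a(t)=\cosh(pt)^{1/p}/\cosh t$. Then $1\le a(t)\le2$ and $\ln a(t)\le pt^2/2$. Since $a-1\le2\ln a$ on $[1,2]$,

$$
a(t)-1\le\min\{1,pt^2\}\le5p\,\psi(t). \tag{12}
$$

**Lemma 10 (Later stages are hidden).** *Condition on $\mathcal G_\ell$, and suppose that all lists drawn so far are rich. For every fixed $\theta\in\mathbb R^{\mathcal X}$,*

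$$
\Pr\Big(\max_{h\in\mathcal B}\langle\theta,h\rangle>\max_{h\in\mathcal B_{\le\ell}}\langle\theta,h\rangle\Big)\le kq\,e^{-3\gamma/8}.
$$

*Proof.* Fix a node $vj$ on the path to $\ell$, and fix $j'>j$. Write $X=X_{vj}$ and $u=u_j$, and define

$$
\mathcal H=\{w_{v(j+1)}\}\times\dots\times\{w_{v(j'-1)}\}\times\mathcal C_{vj'}\times Z_{vj'}\subseteq\{\pm1\}^X.
$$

Everything in $\mathcal H$ is drawn after $w_\ell$. With $\theta$ restricted to $X$, we first show that

$$
\Pr\Big(\max_{h\in\mathcal H}\langle\theta,h\rangle>\max_{z\in Z_{vj}}\langle\theta,z\rangle\Big)\le e^{-3\gamma/8}. \tag{13}
$$

If $\theta$ has at most $u/\ln2$ nonzero coordinates, the halfspace $\langle\theta,z\rangle\ge\|\theta\|_1$ has measure at least $e^{-u}$. The rich list $Z_{vj}$ meets it, so the probability in (13) is zero. Otherwise, we can rescale $\theta$ by a positive number so that $\sum_{x\in X}\psi(\theta_x)=u$. Put $\Lambda=\sum_{x\in X}\ln\cosh\theta_x$.

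*The known list scores high.* Tilt the uniform measure by the density $e^{\langle\theta,z\rangle-\Lambda}$. Under the tilted measure, $\langle\theta,z\rangle-\Lambda$ has mean $u$ and variance $\sum_x\theta_x^2\,\mathrm{sech}^2\theta_x\le2u$. By Chebyshev's inequality, it lies within $2\sqrt u$ of $u$ with probability at least $1/2$.

It follows that the halfspace $\langle\theta,z\rangle\ge\Lambda+u-2\sqrt u$ has uniform measure at least $\frac12e^{-u-2\sqrt u}$. By richness,

$$
\max_{z\in Z_{vj}}\langle\theta,z\rangle\ge\Lambda+u-\gamma/8. \tag{14}
$$

*The later branch scores lower.* The set $U=U_{vj'}$ is a uniform subset of $X$ of fixed size, with $|U|/|X|=1/(R-j)\le2/R$. Given $U$, the part of $\mathcal H$ outside $U$ is a list of $|Z_{vj'}|$ vectors. Each of them is uniform, and the list is independent of $\mathcal C_{vj'}$.

Take $p=32kq$. Bound the maximum outside $U$ by a sum, and the maximum inside $U$ by an $\ell_p$ norm. Jensen's inequality gives

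$$
\mathbb E\Big[\max_{h\in\mathcal H}e^{\langle\theta,h\rangle}\,\Big|\,U\Big]
\le|Z_{vj'}|\prod_{x\in X\setminus U}\cosh\theta_x\cdot\Big(|\mathcal C_{vj'}|\prod_{x\in U}\cosh(p\theta_x)\Big)^{1/p}
=e^\Lambda\,|Z_{vj'}|\,|\mathcal C_{vj'}|^{1/p}\prod_{x\in U}a(\theta_x).
$$

Here $|Z_{vj'}|\le e^{u-3\gamma/4}$, and $|\mathcal C_{vj'}|^{1/p}\le e^{\gamma/8}$ by (10). Maclaurin's inequality and (12) give

$$
\mathbb E\prod_{x\in U}a(\theta_x)\le\Big(\frac1{|X|}\sum_{x\in X}a(\theta_x)\Big)^{|U|}\le\exp\Big(\frac2R\cdot5pu\Big)\le e^{\gamma/8}.
$$

Thus $\mathbb E\max_{\mathcal H}e^{\langle\theta,h\rangle}\le e^{\Lambda+u-\gamma/2}$. Markov's inequality and (14) prove (13).

*Conclusion.* There are at most $kq$ pairs $(vj,j')$. Suppose that none of the events in (13) occurs, and consider (9) at a node $v$ whose child $vj$ is on the path.

Branches $j$ and $j'>j$ agree on $U_{v1},\dots,U_{v(j-1)}$. On $U_{vj}$, branch $j'$ uses $w_{vj}\in\mathcal C_{vj}$, which branch $j$ can also use. On $X_{vj}$, branch $j$ can do at least as well as branch $j'$. So the maximum over $\mathcal C_v$ is attained in a branch of index at most $j$.

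Branches of index less than $j$ contain only stages before $\ell$, and branch $j$ is a product with factor $\mathcal C_{vj}$. Induction from the leaf to the root shows that the maximum over $\mathcal B$ is attained in $\mathcal B_{\le\ell}$. ∎

### B.3 Proof for Stage 2: the MDP

**Dynamics.** The actions are $\pm1$. An episode consists of $8L\kappa$ blocks of $\kappa$ steps, and it starts at stage $1$. A block at stage $\ell$ presents each *feature* $x\in U_\ell$ once, in cyclic order from a fresh uniform starting point.

An action is an *error* if it differs from $w_\ell(x)$. A block is *accurate* if it has at most $\kappa/4$ errors. At its start, each block is independently chosen to be *audited* with probability $1/\kappa$. After an audited accurate block at a stage $\ell<L$, the stage increases by one. Otherwise it stays the same.

**States.** Each step generates a hidden tag $(y,r,z)\in\{\pm1\}\times\{0,\dots,2\kappa-1\}\times[n_\star]$, where

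$$
T'=T+H+n,\qquad n_\star=\lceil8T'^2/\alpha\rceil.
$$

Its components are as follows.

- The label $y$ equals $w_\ell(x)$ times a fresh sign of mean $\beta$.
- In an audited block, $r$ counts the errors made earlier in the block. In other blocks, $r$ is fresh and uniform on $\{\kappa,\dots,2\kappa-1\}$.
- The value $z$ is fresh and uniform on $[n_\star]$.

The instance includes a uniformly random permutation $\varphi$ of the tag set. The state at time $t$ is $(t,x,\varphi(y,r,z))$, and $\mathcal S$ consists of all triples of a time, a feature in $\mathcal X$, and a tag.

A reachable state determines the stage, the audit status, and the error count of an audited block. The process is therefore a layered MDP. Transitions from unreachable states are arbitrary.

**Expert, cost and oracle.** At any state, the expert applies $\varphi^{-1}$ to the tag and plays its first component. The cost is $I(a\ne\pi^{\exp}(s))$, so the instance is $1$-recoverable. A vector $h\in\mathcal B$ acts as the policy that plays $h(x)$.

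Every oracle call amounts to maximizing $\langle\theta,h\rangle$ for some $\theta\in\mathbb R^{\mathcal X}$. The oracle breaks ties by the lowest stage, and then lexicographically.

**Coverage.** Under any policy, each state of layer $t$ has probability at most $1/(\kappa^2n_\star)$. Indeed, condition on the history before the block. The feature requires one particular starting point, which has probability $1/\kappa$. The value of $r$ requires either an audit or one particular fresh draw, each of probability $1/\kappa$. The value of $z$ has probability $1/n_\star$. These draws are independent.

A layer has $4\kappa n_\star M$ states, of which at most $4\kappa^2n_\star L$ are reachable. Therefore

$$
d_\pi/d_0\le4R^k\le1/\sigma,\qquad C_{\rm cov}\le4L\le\sigma^{-1/2}.
$$

The bounds on $H$ and $\ln|\mathcal S|$ follow from the parameter choices. With (10), this proves items 1 and 2 of Theorem 4.

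### B.4 Proof for Stage 3: counting annotations

Append to the learner's run one *evaluation episode* of $\hat\pi$, during which the expert is not queried. Let

$$
\mathsf X=\frac1H\sum_t\big[I(a_t\ne y_t)-I(h^\star(x_t)\ne y_t)\big]
$$

in that episode. Since $h^\star\in\mathcal B$, we have $\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\mathbb E\,\mathsf X$. We compare this real experiment with two others.

**The ideal experiment.** The hidden dynamics are unchanged. Each generated state is displayed with a tag drawn uniformly from those not yet displayed or queried. An expert query on a displayed tag returns the label generated with it. A query on any other tag returns a fair sign, which is remembered for repeated queries.

To couple this with the real experiment, sample $\varphi$ lazily. At most $T'$ tags are involved. A newly generated hidden tag has already been assigned with probability at most $T'/n_\star$; otherwise its display has the ideal law. The label of a newly queried tag is within $T'/n_\star$ of a fair sign in total variation. The experiments thus differ with probability at most $T'^2/n_\star\le\alpha/8$, and

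$$
\mathbb E_{\rm real}\,\mathsf X\ge\mathbb E_{\rm ideal}\,\mathsf X-\alpha/4. \tag{15}
$$

**The truncated experiment.** Let the *frontier* be the highest stage reached so far, initially $1$. The truncated experiment is the ideal one, except that the oracle optimizes over $\mathcal B_{\le\ell}$ when the frontier is $\ell$.

**Lemma 11.** *The ideal and truncated experiments can be coupled to agree with probability $1-o(1)$.*

*Proof.* Run them with the same randomness. Until its frontier exceeds $\ell$, the truncated experiment depends only on $\mathcal G_\ell$ and on coins independent of the class. These determine whether the $i$-th oracle call occurs at frontier $\ell$, and if so, its vector $\theta$.

Lemma 10 therefore applies to each call. Whenever the two maxima in that lemma are equal, the tie-breaking rule gives the same answer in both experiments. By (8) and (11), the experiments differ with probability at most $Tkq\,e^{-3\gamma/8}+o(1)=o(1)$. ∎

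**Lemma 12.** *In the truncated experiment, an accurate block at stage $L$ occurs with probability $o(1)$.*

*Proof.* Let $n_0=\lfloor\kappa/(16\beta^2)\rfloor$. Let $\mathcal E_\ell$ be the event that some stage-$\ell$ block is accurate, and that at most $n_0$ labels generated at stage $\ell$ have been revealed when the first such block ends.

If a stage-$L$ block is accurate, then every stage has had an accurate block. Since $n<L(n_0+1)$, some $\mathcal E_\ell$ then occurs.

Fix $\ell$. Modify the experiment so that stage $\ell$ never advances, and halt it just before an $(n_0+1)$-th stage-$\ell$ label would be revealed. Draw labels only when they are first queried. Call the resulting law $P_1$, and let $\mathcal E$ be the event that some stage-$\ell$ block is accurate. The modification has no effect before the first such block ends or the run halts. Hence $\Pr(\mathcal E_\ell)\le P_1(\mathcal E)$.

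Let $P_0$ be the same law with the revealed stage-$\ell$ labels replaced by fair signs. Under $P_0$, the learner's observations and actions are independent of $w_\ell$. This is because the frontier never exceeds $\ell$, and $\mathcal B_{\le\ell}$ is determined before $w_\ell$ is drawn. Hoeffding's inequality and a union bound over blocks give

$$
P_0(\mathcal E)\le(T+H)e^{-\kappa/8}.
$$

The likelihood ratio $dP_1/dP_0$ is the product of $1+\beta\,y\,w_\ell(x)$ over the revealed stage-$\ell$ labels. There are at most $n_0$ factors, and each has conditional second moment $1+\beta^2$ under $P_0$. The ratio thus has second moment at most $(1+\beta^2)^{n_0}\le e^{\kappa/16}$. By Cauchy–Schwarz,

$$
\sum_\ell\Pr(\mathcal E_\ell)\le L\sqrt{(T+H)\,e^{-\kappa/16}}=o(1),
$$

where we used $T\le e^{\gamma/16}\le e^{\kappa/32}$. ∎

**Proof of Theorem 4.** It remains to prove item 3. Consider the evaluation episode of the ideal experiment.

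A block's audit coin affects nothing that the policy sees before the block ends. It is therefore independent of the block's stage and accuracy. At most $L-1$ blocks below stage $L$ can be both audited and accurate. So the expected number of accurate blocks below stage $L$ is at most $L\kappa$, which is one eighth of all blocks.

By Lemmas 11 and 12, an accurate block at stage $L$ occurs with probability at most $1/8$ once $\kappa$ is large. In expectation, at least $3/4$ of the blocks are then inaccurate, and at least $3/16$ of the actions are errors.

The label noise in the evaluation episode is independent of the actions. Each error contributes $\beta$ in expectation to the sum defining $\mathsf X$, and every other action contributes zero. Hence $\mathbb E_{\rm ideal}\,\mathsf X\ge3\beta/16=3\alpha/2$. By (15),

$$
\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\frac{3\alpha}2-\frac\alpha4>\alpha. \qquad\blacksquare
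$$
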